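# A sharp computational threshold for hot spots in hierarchically related sparse regressions

Claude

*Autonomous unpublished manuscript*

## Summary

Hot spot priors link $q$ sparse regressions by giving each predictor a propensity to be selected. We ask how large a hot spot can be before this link makes posterior computation intractable. We study the column and multiplicative priors of Richardson, Bottolo and Rosenthal, with fixed hyperparameters, shape parameter $c>1$ and the unit information $g$-prior. We consider data whose posterior concentrates on sparse patterns with at most one predictor per response. In the worst case over such data there is a sharp threshold at $\sqrt{(c-1)q/v}$ responses per predictor, where $v-1$ is the squared coefficient of variation of the response-specific factors. Below any smaller multiple of $\sqrt q$, and for large $q$, the posterior can be approximately sampled in polynomial time, whatever the collinearity. At any larger multiple, even a crude approximation of a propensity's tail probability is NP-hard. When the response-specific factors are constant, we also show that an idealised scanning sampler for the truncated posterior is fast up to the threshold, and that a hot spot of size $m$ on two identical predictors creates a barrier of order $\exp(m^2/4q)$, up to a polynomial factor.

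*Keywords and Phrases:* Computational complexity, eQTL, Gibbs sampling, hot spots, linkage disequilibrium, variable selection.

## 1. INTRODUCTION

In an eQTL study, thousands of expression levels are regressed on the same genetic markers, and a marker associated with many of them is called a hot spot. Richardson, Bottolo and Rosenthal (2011), RBR hereafter, look for hot spots by selecting marker $j$ for response $k$ with prior probability $\omega_k\rho_j$. They give $\rho_j$ a gamma prior with shape $c=1.2$, explore the posterior with an algorithm called HESS, and report tail probabilities of $\rho_j$.

The difficulty of this computation is usually attributed to the size of each response's model space. Suppose that this difficulty is absent, because no response needs more than one marker. Can the link between the regressions make the problem hard on its own? If so, how large must the hot spots be?

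We show that it can, and we locate the transition, constant included (Theorem 1). The scale $\sqrt q$ comes from the birthday problem. Let two markers explain the same responses equally well, so that each response needs only one of them. Given the selection probabilities, the prior draws their two sets of responses independently. Uniformly chosen sets of sizes $N_1$ and $N_2$ are disjoint with probability about $\exp(-N_1N_2/q)$, which penalises sharing a hot spot. The shape parameter contributes about $(N_1N_2)^{c-1}$, which rewards sharing. The penalty takes over at $N_1=N_2\approx\sqrt{(c-1)q}$. We prove that this local instability, corrected for the variability of the $\omega_k$, is the boundary for all polynomial-time algorithms unless NP = RP.

## 2. COMPUTATION IN HOT SPOT MODELS

### 2.1. *Hot spot priors*

Jia and Xu (2007) shared one selection probability per marker across responses. RBR added the response-specific factor, and their prior is implemented in BayesSUR (Zhao *et al.*, 2021). Ruffieux *et al.* (2020) observed that such priors make it easier to add a response to a marker that already has many. They also used annealing against the multimodality caused by correlated markers. These papers give no complexity bounds.

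### 2.2. *Complexity results*

For a single response, Yang *et al.* (2016) and Zhou *et al.* (2022) proved rapid mixing under conditions on the design and the signal. For hierarchical models, Ascolani and Zanella (2024) proved that Gibbs mixing times stay bounded as the number of groups grows, when a hyperparameter of fixed dimension satisfies a Bernstein–von Mises theorem. Jonasson (2026) separates fast from exponentially slow mixing for mean-field chains of fixed dimension. Here the number of propensities grows, and they need not be identifiable.

The closest result we know is due to Sontag and Roy (2011). They note that the weights of a topic model can be sampled by log-concavity when the Dirichlet parameters are at least one, and they prove hardness when these parameters are extremely small. We borrow their use of log-concavity. In hot spot models, however, a shape parameter above one does not ensure tractability: with one fixed log-concave gamma prior, the complexity changes with the size of the hot spots. Our reduction also uses the classical idea that maximising a convex function over a polytope can encode a combinatorial problem (see Sahni, 1974).

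## 3. THE MODEL AND ITS THRESHOLD

### 3.1. *Likelihood and priors*

There are $n$ subjects, centred markers $x_1,\dots,x_p$ and centred responses $y_1,\dots,y_q$. Let $\gamma_k\subseteq\{1,\dots,p\}$ be the markers selected for response $k$, and let $\Gamma=(\gamma_1,\dots,\gamma_q)$. We take $g=n$, as RBR do in their data analysis. Their marginal likelihood is then proportional to $\prod_kB_k(\gamma_k)$, with

$$B_k(\gamma)=(1+n)^{-|\gamma|/2}\Big(2b_\sigma+\|y_k\|^2-\frac n{n+1}\|H_\gamma y_k\|^2\Big)^{-(2a_\sigma+n-1)/2}.\tag{1}$$

Here $H_\gamma$ is the projection on the selected markers, and $a_\sigma,b_\sigma>0$. Linearly dependent selections have no $g$-prior, and we set $B_k(\gamma)=0$ for them.

Given $(u_k)$ and $(\theta_j)$, the events $j\in\gamma_k$ are independent with probabilities $u_k\theta_j$. We consider two priors.

(i) *Column model.* Here $u_k=1$, and the $\theta_j$ are independent $Beta(c,d)$.

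(ii) *Multiplicative model.* The $\omega_k$ are independent with a common beta law, or all equal to one constant, and have mean $\bar\omega$. Put $u_k=\omega_k/\bar\omega$ and $\theta_j=\bar\omega\rho_j$. The $\theta_j$ are independent gamma variables with shape $c$ and rate $\lambda$. The joint prior is restricted to $u_k\theta_j\le1$ for all $k,j$.

In both cases $u_k$ is bounded with mean one, and we put $v=E u_k^2$. Before restriction, $\theta_j$ has density

$$h(\theta)\propto\theta^{c-1}(1-\theta)^{d-1}e^{-\lambda\theta},$$

with $\lambda=0$ in (i) and $d=1$ in (ii).

Write $N_j=\#\{k:j\in\gamma_k\}$, $M=\sum_jN_j$ and $R=\sum_j\theta_j$. The *size* of marker $j$ is $q\theta_j$, its expected number of responses. The posterior is denoted by $\pi$.

### 3.2. *Main result*

For $\xi>0$, consider the following conditions on $(\Gamma,\theta)$.

(C1) Each response has at most one marker.

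(C2) The pattern is sparse: $M/q\le1/\log q$ and $R\le1/\log q$.

(C3) Every marker has size $q\theta_j\le\xi\sqrt q$.

We call rational data $(X,Y)$ *$\xi$-regular* if (C1)–(C3) hold together with posterior probability at least $0.99$. This restricts the data and leaves the model unchanged.

In the *tail problem* we are given $\xi$-regular data, a marker $j$ and a rational $\tau$. We must answer yes if $\pi(\theta_j>\tau)\ge0.9$ and no if $\pi(\theta_j>\tau)\le0.1$. Either answer is allowed otherwise.

**Theorem 1** *Fix model (i) or (ii), with rational hyperparameters and $c>1$. Let $\xi_*=\sqrt{(c-1)/v}$.*

*(a) If $\xi<\xi_*$, there are a constant $q_0$ and a randomised polynomial-time algorithm which, for all $\xi$-regular data with $q\ge q_0$, draws $(\Gamma,\theta)$ within total variation distance $0.02$ of $\pi$. Repeated draws solve the tail problem.*

*(b) If $\xi>\xi_*$, the tail problem is NP-hard under Turing reductions, even when $X$ has entries in $\{-1,0,1\}$ and $q$ exceeds any prescribed constant. Hence no algorithm as in (a) exists unless NP = RP.*

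### 3.3. *A change of variables*

Both parts rest on coordinates in which the likelihood of single-marker models is nearly linear. Define

$$\mu_i(S)=E(u^ie^{-uS}),\qquad \kappa=\frac{\mu_2}{\mu_1},\qquad A_0=\frac{\mu_2}{2\mu_0},\qquad A_1=\kappa^2-\frac{\mu_3}{2\mu_1}.$$

These functions are smooth on $[0,1]$, and $A_0(0)=v/2$. For a positive vector $s$, put

$$S=\sum_js_j,\qquad P=\sum_js_j^2,\qquad \bar s=\max_js_j,\qquad \theta_j=\frac{s_j}{1+\kappa(S)s_j}.\tag{2}$$

Let $Q_0$ and $Q_j$ be the prior probabilities of $\gamma_k=\emptyset$ and $\gamma_k=\{j\}$ given $\theta$, with $u_k$ integrated out.

**Lemma 1** *There is a constant $\eta>0$ such that each $\theta$ with $R\le\eta$ arises from a unique $s$ with $S\le2\eta$. On this region $s_j=\theta_j\{1+O(\theta_j)\}$, the density of $s$ under $\prod_jh(\theta_j)$ is proportional to*

$$\exp\{-\lambda S+O(S+\lambda P)\}\prod_js_j^{c-1},$$

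*and*

$$Q_0=\mu_0(S)\,e^{A_0(S)P+O(\bar sP)},\qquad Q_j=s_j\,\mu_1(S)\,e^{A_1(S)P+O(\bar s^2)}.\tag{3}$$

*The constants do not depend on $p$, $q$ or $\lambda$.*

*Proof.* Inverting (2) amounts to solving $S=\sum_j\theta_j/\{1-\kappa(S)\theta_j\}$. For small $\eta$, the right side is a contraction of $[0,2\eta]$.

Since $\partial\theta_j/\partial s_i=(\delta_{ij}-\kappa's_j^2)/(1+\kappa s_j)^2$, the Jacobian is
$$(1-\kappa'P)\prod_j(1+\kappa s_j)^{-2}=e^{O(S)}.$$
Together with $R=S+O(P)$, this gives the density.

Next, $1-u\theta_j=\{1+(\kappa-u)s_j\}/(1+\kappa s_j)$. Because $u$ is bounded and $P\le\bar s$,

$$\prod_j(1-u\theta_j)=e^{-uS}\{1+(\kappa u-u^2/2)P+O(\bar sP)\}.$$

Taking expectations gives $Q_0$. For $Q_j$, first multiply by

$$\frac{u\theta_j}{1-u\theta_j}=us_j\{1+(u-\kappa)s_j+O(\bar s^2)\}.$$

The term $(u-\kappa)s_j$ drops out of the expectation because $\mu_2-\kappa\mu_1=0$. □

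## 4. ALGORITHMS BELOW THE THRESHOLD

### 4.1. *Proof of Theorem 1(a)*

We use two published results.

- The elementary symmetric polynomial $e_M$ is log-concave on the positive orthant (Marcus and Lopes, 1957).
- A log-concave function on a rational polytope can be sampled, and integrated to a prescribed relative error, in randomised polynomial time (Lovász and Vempala, 2006). It suffices that its logarithm can be evaluated efficiently, and is within a polynomial of its maximum on a known ball of radius $2^{-\mathrm{poly}}$.

Fix $\xi<\xi'<\xi_*$. Restrict $\pi$ to the set on which (C1) holds and

$$M\le q/\log q,\qquad S\le2/\log q,\qquad \bar s\le\xi'/\sqrt q,$$

rounding the last two bounds up to multiples of $1/q$. For large $q$ this set contains the event (C1)–(C3). The restriction therefore changes $\pi$ by at most $0.01$ in total variation.

Define the linear forms $\Lambda_k(s)=\sum_js_jB_k(\{j\})/B_k(\emptyset)$, whose coefficients are nonnegative. Since $q\bar s^2=O(1)$, the errors in (3) sum to $O(1)$ over the $q$ responses. Hence the restricted posterior density of $(M,s)$ is, up to normalisation and a factor $e^{O(1)}$,

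$$\mu_0(S)^{q-M}\mu_1(S)^Me^{-\lambda S}\;e_M\big(\Lambda_1(s),\dots,\Lambda_q(s)\big)\prod_js_j^{c-1}e^{\Xi s_j^2},\tag{4}$$

where, uniformly on the restricted set,

$$\Xi=(q-M)A_0(S)+MA_1(S)=q\{v/2+o(1)\}.$$

Divide the domain according to the value of $M$ and the slab $i/q\le S\le(i+1)/q$. There are $O(q^2)$ pieces, and we discard those of zero mass. On each piece, replace $S$ by $i/q$ in $\mu_0$, $\mu_1$, $e^{-\lambda S}$ and $\Xi$. This changes the logarithm of (4) by $O(1)$.

The resulting function is log-concave on its piece. The factor $e_M$ is a log-concave function of linear forms. The logarithm of the $j$th factor of the product has second derivative

$$-\frac{c-1}{s_j^2}+2\Xi\le q\Big\{v-\frac{c-1}{\xi'^2}+o(1)\Big\}<0.$$

The function is explicit, and $e_M$ is computed by the usual recursion. Each piece is a rational polytope and contains an interior ball of radius $2^{-\mathrm{poly}}$ on which all $s_j\ge2^{-\mathrm{poly}}$. On that ball the logarithm is within a polynomial of its maximum.

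We can therefore estimate the masses of the pieces, choose a piece in proportion to its mass, and sample from it. The true density can be evaluated, since $Q_0$ and $Q_j$ are expectations of polynomials in $u$. Rejection sampling removes the factor $e^{O(1)}$, with acceptance probability bounded below.

Given $(M,s)$, choose $M$ responses with probability proportional to the product of their weights $\sum_jQ_jB_k(\{j\})/B_k(\emptyset)$, using the same recursion. Then choose each one's marker in proportion to the terms of its weight. All numerical and sampling errors together can be kept below $0.01$. □

### 4.2. *Scanning a fraction of the responses*

When $u_k=1$, an idealised version of the fixed-fraction scan of RBR already reaches the threshold. One sweep consists of three steps:

1. Draw $\theta$ given $\Gamma$.
2. Independently choose a set $J$ of responses, with $\Pr(k\in J)\ge\phi>0$ for every $k$.
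3. Redraw $\gamma_k$ from its full conditional for each $k\in J$.

The next result allows arbitrary weights $B_k\ge0$ with $B_k(\emptyset)>0$, so a response may have several markers.

**Theorem 2** *Let $u_k=1$ and truncate $h$ to $(0,\bar\theta)$, with $\bar\theta<1$. Suppose that for some $\Delta\ge0$ and all $\theta\in(0,\bar\theta)^p$, the counts $N=(N_1,\dots,N_p)$ satisfy*

$$\mathrm{Cov}_\pi(N\mid\theta)\preceq\mathrm{diag}\,E_\pi(N\mid\theta)+\Delta I.\tag{5}$$

*If $\chi=c-1-\Delta-(q+c+d+2\lambda)\bar\theta^2$ is positive, the inverse spectral gap of the chain on $\Gamma$ is at most $\phi^{-1}\{1+(q+\Delta)/\chi\}$.*

If the posterior is restricted to (C1), the indicator vector of $\gamma_k$ has conditional covariance $\mathrm{diag}(m_k)-m_km_k^T$, where $m_k$ is its mean. So (5) holds with $\Delta=0$. The same is true if the markers form blocks, at most one is selected per block, and $B_k$ factorises over blocks. In these cases, taking $\bar\theta=\xi/\sqrt q$ with $\xi<\sqrt{c-1}$ gives the bound $O(q/\phi)$, for every $p$.

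*Proof.* Use the odds $o_j=\theta_j/(1-\theta_j)$, and put $Z_k(o)=\sum_\gamma B_k(\gamma)\prod_{j\in\gamma}o_j$. The posterior of $o$ has density proportional to $e^{-U}$ on a box, where

$$U=-\sum_k\log Z_k+\sum_j\Big\{(q+c+d)\log(1+o_j)-(c-1)\log o_j+\frac{\lambda o_j}{1+o_j}\Big\}.$$

With $D_o=\mathrm{diag}(o)$, differentiation gives

$$D_o\Big(\nabla^2\sum_k\log Z_k\Big)D_o=\mathrm{Cov}(N\mid o)-\mathrm{diag}\,E(N\mid o).$$

The $j$th term in braces contributes $c-1-(q+c+d)\theta_j^2-2\lambda\theta_j^2(1-\theta_j)$ to the diagonal of $D_o(\nabla^2U)D_o$. Thus $D_o(\nabla^2U)D_o\succeq\chi I$.

For a function $f$ of $\Gamma$, let $F(o)=E(f\mid o)$. Then $D_o\nabla F=\mathrm{Cov}(f,N\mid o)$. By Cauchy–Schwarz and (5),
$$\|D_o\nabla F\|^2\le(q+\Delta)\mathrm{Var}(f\mid o).$$
The inequality of Brascamp and Lieb (1976) states that $\mathrm{Var}\,F\le E\{\nabla F^T(\nabla^2U)^{-1}\nabla F\}$ when $\nabla^2U$ is positive definite on a convex domain. Therefore

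$$\mathrm{Var}\,f=E\,\mathrm{Var}(f\mid o)+\mathrm{Var}\,F\le\Big(1+\frac{q+\Delta}\chi\Big)E\,\mathrm{Var}(f\mid o).$$

The chain is reversible and positive, with Dirichlet form $E\,\mathrm{Var}(f\mid o,J,\Gamma_{-J})$. Given $o$, the $\gamma_k$ are independent, so $f$ has an orthogonal decomposition $\sum_If_I$ over subsets $I$ of responses (Efron and Stein, 1981). The Dirichlet form equals

$$\sum_{I}\Pr(I\cap J\ne\emptyset)\,Ef_I^2\ \ge\ \phi\sum_{I\ne\emptyset}Ef_I^2=\phi\,E\,\mathrm{Var}(f\mid o).\qquad\square$$

## 5. HARDNESS ABOVE THE THRESHOLD

We construct responses that determine certain sums of propensities and leave the remaining directions free. Along those directions the posterior solves a maximum cut problem.

### 5.1. *Encoding a graph*

The function
$$V(z)=(c-1)\log z+vz^2/2$$
is strictly convex for $z>\xi_*$. Fix positive rationals $\zeta,\delta$ with $\xi_*<\zeta-\delta$ and $\zeta+\delta<\xi$. On $[-1,1]$ define

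$$G(t)=V(\zeta+\delta t)+V(\zeta-\delta t)-2V(\zeta).$$

This function is even, convex and Lipschitz, with $G(0)=0$ and $G(1)>0$. In particular $G(t)\le G(1)|t|$.

Take a simple graph with $\nu$ vertices and at least one edge. Some vertices $a$ may be *pinned* to a side $t_a\in\{0,1\}$, but at least one is free. Let OPT be the size of the largest cut that respects the pins.

Put $K=K_0\nu^2$, where $K_0$ is a large integer constant. Below, implied constants depend only on the hyperparameters, $\zeta$ and $\delta$. A term $o(1)$ tends to zero as $K_0\to\infty$, uniformly in the graph.

Create two markers $a^+,a^-$ for each free vertex $a$. Create $K$ markers $(a,b,i)$, $1\le i\le K$, for each ordered pair $(a,b)$ of adjacent vertices. Let $p$ be the total number of markers. To real values $t_a$ at the free vertices, associate the vector $z(t)$ with

$$z_{a^+}=\delta t_a,\qquad z_{a^-}=\delta(1-t_a),\qquad z_{(a,b,i)}=\zeta+\delta(t_a-t_b).$$

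Let $\mathcal C$ consist of the sets $\{a^+,a^-\}$ for free $a$, and the sets $\{(a,b,i),a^-,b^+\}$, omitting $a^-$ or $b^+$ when that vertex is pinned. Write $z[C]=\sum_{j\in C}z_j$.

Neither $z(t)[C]$, for $C\in\mathcal C$, nor $T_0=\sum_jz_j(t)$ depends on $t$. Put $f_C=z(t)[C]/T_0$.

The sums $(z[C])_{C\in\mathcal C}$ and the values $(z_{a^+})$ together form linear coordinates on $\mathbb R^p$. Two vectors with the same sums therefore differ by some $z(t)-z(t')$. Consequently $T=\sum_jz_j$ is a function of the sums $z[C]$.

### 5.2. *The data*

Set

$$q=p^{20},\qquad \ell=p^{16},\qquad n=4\ell+2p,\qquad \varepsilon=(1+n)^{-1/2}<p^{-8}.$$

In $\mathbb R^{n/2}$, let $\mathbf e_1,\dots,\mathbf e_p$ be the first $p$ unit vectors. Let $w_1,w_2$ be the indicators of two further disjoint sets of $\ell$ coordinates each. Choose a multiple $\alpha$ of $1/\ell$ within $1/\ell$ of $(\log2)/4$. We use the following vectors:

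- marker $j$ is $w_1+\mathbf e_j$;
- a *null* response is $w_2$;
- a response of *type* $D$, for a nonempty proper set $D$ of markers, is $w_1+w_2+\alpha\sum_{j\in D}\mathbf e_j$.

Each vector $x$ is finally replaced by $(x,-x)\in\mathbb R^n$, which centres it.

Put $W=T_0\sqrt q/(3|\mathcal C|)$. For each $C\in\mathcal C$, take $\lceil W(1+f_C)\rceil$ responses of type $C$ and $\lceil W(2-f_C)\rceil$ responses whose type is the complement of $C$. This gives $M_0=T_0\sqrt q+O(p)$ typed responses. The other $q-M_0$ are null. The data have polynomial size, and

$$T_0\asymp p,\qquad W\asymp p^{10},\qquad M_0\asymp p^{11}.$$

**Lemma 2** *After each $B_k$ is multiplied by a constant, a null response has $B_k(\gamma)=\varepsilon^{|\gamma|}$, and a response of type $D$ has*

$$B_k(\emptyset)\le e^{-\ell},\qquad B_k(\{j\})=1+\beta_D1_{\{j\in D\}},\qquad B_k(\gamma)=O(\varepsilon)\ \text{ for }|\gamma|\ge2,$$

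*where $\beta_D=1+O(\varepsilon)$.*

*Proof.* A null response is orthogonal to all markers, which gives the first claim.

For type $D$, let $r=|\gamma|\ge1$ and $i=|\gamma\cap D|$, and compute in $\mathbb R^{n/2}$. The selected markers have Gram matrix $I+\ell\mathbf 1\mathbf 1^T$, and their inner products with $y$ are $\ell+\alpha1_{\{j\in D\}}$. Hence

$$\|H_\gamma y\|^2=\frac{(\ell+\alpha i/r)^2}{\ell+1/r}+\alpha^2i(1-i/r)=\ell+\psi+O(1/\ell),$$

where $\psi=(2\alpha i-1)/r+\alpha^2i(1-i/r)=O(r)$.

Also $\|y\|^2=2\ell+\alpha^2|D|$. The bracket in (1) is therefore $2\{\ell_D-\psi+O(p/\ell)\}$, where $\ell_D=\ell+O(p)$ does not depend on $\gamma$. Its exponent is $-2\ell+O(p)$, so

$$\log B_k(\gamma)=\text{const}+r\log\varepsilon+2\psi+O(p^2/\ell).$$

For $r=1$ there are exactly two values, and their ratio is $e^{4\alpha}+O(p^2/\ell)=2+O(\varepsilon)$. Normalise the smaller to one. For $r\ge2$ we obtain $e^{O(r)}\varepsilon^{r-1}=O(\varepsilon)$. For the empty model the bracket is at least $4\ell$, so $B_k(\emptyset)\le\varepsilon^{-1}4^{-\ell}e^{O(p)}\le e^{-\ell}$. □

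### 5.3. *Proof of Theorem 1(b)*

The posterior density of $\theta$ is proportional to $\prod_jh(\theta_j)\prod_kL_k(\theta)$, where

$$L_k(\theta)=E\Big[1_{\{u\max_j\theta_j\le1\}}\sum_\gamma B_k(\gamma)\Pr(\gamma\mid u,\theta)\Big].$$

*Step 1: the order of $R$.* For a null response,
$$L_k\le Ee^{-uR/2}\le e^{-c_1\min(R,1)},\qquad c_1=1-Ee^{-u/2}>0,$$
by convexity and monotonicity in $R$. For a typed response, $L_k\le e^{-\ell}+3\min(R,1)$. With $\varrho=\min(R,1)\sqrt q/T_0$, it follows that

$$\prod_kL_k\le(T_0/\sqrt q)^{M_0}\big\{(3\varrho+o(1))e^{-c_1\varrho/2}\big\}^{M_0}.$$

The cube $[q^{-1/2},2q^{-1/2}]^p$ has mass at least $q^{-O(p)}$ under $\prod_jh(\theta_j)$. On it, $L_k\ge R/2$ for typed responses and $L_k\ge1-R$ for null ones, so $\prod_kL_k\ge(T_0/\sqrt q)^{M_0}e^{-O(M_0)}$. Comparing the two bounds, for a large constant $C_1\ge2$,

$$\pi(1/C_1\le\varrho\le C_1)=1-o(1).$$

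We work on this region from now on. There $S\asymp p^{-9}$ and Lemma 1 applies.

*Step 2: the density.* Models with at least two markers have total probability $O(S^2)$ given $\theta$. Lemmas 1 and 2 therefore give

$$\log L_k=\begin{cases}\log\mu_0(S)+\varepsilon S+vP/2+O(S^3+\varepsilon S^2)&\text{(null)},\\[2pt] \log(S+\beta_Ds[D])+\log\mu_1(S)+O(S^2+\varepsilon S)&\text{(type }D).\end{cases}$$

Summed over all responses, the errors are $O(p^{-6})$. Hence the posterior density of $z=\sqrt q\,s$ is proportional to

$$\exp\Big\{\Phi+\sum_jV(z_j)+o(1)\Big\},\tag{6}$$

where $S=T/\sqrt q$ and

$$\Phi=\sum_{k\text{ typed}}\log(T+\beta_{D_k}z[D_k])+M_0\log\mu_1(S)+(q-M_0)\{\log\mu_0(S)+\varepsilon S\}-\lambda S.$$

The function $\Phi$ depends on $z$ only through the sums $z[C]$, $C\in\mathcal C$.

*Step 3: the sums concentrate.* Use $\log\mu_0(S)=-S+O(S^2)$, $\log\mu_1(S)=O(S)$ and $\beta_D=1+O(\varepsilon)$. With $\hat f_C=z[C]/T$,

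$$\Phi=\sqrt q\,(T_0\log T-T)+W\sum_{C\in\mathcal C}\big\{(1+f_C)\log(1+\hat f_C)+(2-f_C)\log(2-\hat f_C)\big\}+O(p^3).$$

The first term is concave in $T$, with maximum at $T_0$. Each expression in braces has its maximum at $\hat f_C=f_C$, and second derivative at most $-1/2$ on $[0,1]$. Define

$$\mathcal G=\big\{|T/T_0-1|\le p^{-3}\ \text{ and }\ |\hat f_C-f_C|\le p^{-3}\text{ for all }C\in\mathcal C\big\}.$$

Outside $\mathcal G$, the main terms of $\Phi$ fall short of their maximum by at least a positive constant times $p^4$. Moreover $\sum_jV(z_j)\le O(p^2)$ throughout our region, whose volume is at most $e^{O(p\log p)}$.

On the cube of half-width $1/q$ about $z(\frac12,\dots,\frac12)$, the exponent in (6) is within $O(p^3)$ of that maximum. This cube has volume $e^{-O(p\log p)}$. Hence $\pi(\mathcal G)=1-o(1)$.

*Step 4: the free directions find a maximum cut.* The event $\mathcal G$ depends only on the sums $z[C]$, and it lies within the region of Step 1. Condition on any values of the sums allowed by $\mathcal G$. They differ from $T_0f_C$ by $O(p^{-2})$.

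For free vertices put $t_a=z_{a^+}/(z_{a^+}+z_{a^-})$. Then $z$ is an affine function of $t$, with

$$z_{a^+}+z_{a^-}=\delta+O(p^{-2}),\qquad z_{(a,b,i)}=\zeta+\delta(t_a-t_b)+O(p^{-2}).\tag{7}$$

The latter coordinates are always positive, so $t$ ranges over the whole open unit cube. Since $\Phi$ is now constant, (6) shows that the conditional density of $t$ is proportional to

$$\exp\Big\{K\sum_{\text{edges }ab}G(t_a-t_b)+O(\nu)\Big\}\prod_{a\text{ free}}\{t_a(1-t_a)\}^{c-1}.$$

Let $\mathrm{Cut}(t)=\sum_{ab}|t_a-t_b|$. If $\mathrm{Cut}(t)\le\mathrm{OPT}-1/4$, then $\sum G\le G(1)(\mathrm{OPT}-1/4)$.

On the other hand, $\sum G\ge G(1)(\mathrm{OPT}-1/8)$ whenever every coordinate is within a small constant times $\nu^{-2}$ of an optimal corner. The integral of the final product over that set is at least $e^{-O(\nu\log\nu)}$. Therefore

$$\pi\big(\mathrm{Cut}(t)\le\mathrm{OPT}-1/4\mid\mathcal G\big)\le\exp\{-KG(1)/8+O(\nu\log\nu)\}=o(1).\tag{8}$$

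*Step 5: the data are $\xi$-regular.* On $\mathcal G$, (7) gives $\sqrt q\,\theta_j\le z_j\le\zeta+\delta+o(1)<\xi$, which is (C3).

Given such a $\theta$, a typed response selects two or more markers with posterior probability $O(\varepsilon S)$. For a null response this probability is $O(\varepsilon^2S^2)$. These probabilities sum to $o(1)$, which gives (C1).

The expected number of null responses that select any marker is $O(q\varepsilon S)=O(p^3)$. Since $M_0=O(p^{11})$ and $R=O(p^{-9})$, condition (C2) also holds with probability $1-o(1)$. We fix $K_0$ so large that all the exceptional probabilities above total less than $0.01$.

*Step 6: the reduction.* Choose a free vertex $a$, and pose the tail problem for marker $a^+$ with $\tau=\delta/(2\sqrt q)$. On $\mathcal G$ we have $\sqrt q\,\theta_{a^+}=\delta t_a+o(1)$.

A yes implies $\pi(\theta_{a^+}>\tau)>0.1$. By (8), there is then a point $t$ with $\mathrm{Cut}(t)>\mathrm{OPT}-1/4$ and $t_a>1/3$. Similarly, a no implies that there is such a point with $t_a<2/3$.

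Now $\mathrm{Cut}(t)$ is the average, over $x\in(0,1)$, of the size of the cut $\{b:t_b>x\}$. Each of these cuts respects the pins and has integer size. The levels $x$ that give a suboptimal cut therefore have measure less than $1/4$, so optimal levels exist in both $(0,1/3)$ and $(2/3,1)$.

After a yes we may thus pin $a$ to $1$, and after a no we may pin it to $0$, without changing OPT. Starting with no pins, $\nu$ queries produce a maximum cut. Finding one is NP-hard (Garey *et al.*, 1976). Finally, an algorithm as in (a) would give NP ⊆ BPP, and hence NP = RP. □

For model (ii), this proof needs only that the law of $u_k$ is fixed and that $\lambda$ is bounded away from zero and is $O(\sqrt q)$. We may therefore rescale the $\omega_k$ so that $\bar\omega=\tau$. The event $\theta_j>\tau$ then reads $\rho_j>1$. With this calibration, applying the RBR rule that declares a hot spot when $\Pr(\rho_j>1\mid Y)>0.8$ is itself NP-hard.

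## 6. TWO MARKERS IN COMPLETE LINKAGE DISEQUILIBRIUM

The data of Section 5 are artificial. For samplers that update indicators and propensities in turn, one duplicated marker is enough to produce a barrier.

**Theorem 3** *Let $u_k=1$, with fixed hyperparameters and any $c>0$. Let $q\ge2$ and $x_1=x_2$, the data being otherwise arbitrary. Consider a process whose law at each time is $\pi$, and each of whose steps changes only one of $\Gamma$ and $\theta$. For any integer $m\ge1$, the probability that $N_1-N_2$ changes sign within $T$ steps is at most*

$$(T+1)\big\{\pi(N_1+N_2<m)+q^{C}e^{-m^2/(4q)}\big\},$$

*where $C$ depends only on the hyperparameters.*

*Proof.* Condition on the set of responses that use marker 1 or 2, and on the indicators and propensities of all other markers. Suppose that this set has size $m'\ge m$. No response uses both markers, and the likelihood does not depend on how the set is divided.

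Let $\varpi_i$ be the prior probability of $N_1=i$. Comparison with the beta-binomial law gives $\varpi_i\ge q^{-O(1)}$ for all $i$. The conditional probability of $N_1=i$ is proportional to

$$\binom{m'}i\frac{\varpi_i\,\varpi_{m'-i}}{\binom qi\binom q{m'-i}}\ \propto\ \varpi_i\,\varpi_{m'-i}\,\frac{\binom{q-i}{m'-i}}{\binom q{m'-i}}.$$

The last ratio equals one at $i=0$ and is at most $e^{-i(m'-i)/q}$. Thus $N_1=\lfloor m'/2\rfloor$ has conditional probability at most $q^{O(1)}e^{-m^2/(4q)}$.

Condition further on values $\theta_1\ge\theta_2$. Then $N_1$ is binomial with success probability at least $1/2$, so its probabilities increase up to $\lfloor m'/2\rfloor$. The event $N_1\le N_2$ is therefore at most $m'/2+1$ times as likely as $N_1=\lfloor m'/2\rfloor$. By symmetry between the markers,

$$\pi\{(N_1-N_2)(\theta_1-\theta_2)\le0\}\le\pi(N_1+N_2<m)+q^Ce^{-m^2/(4q)}.$$

The two differences cannot change in the same step, so a change of sign requires a visit to this event. A union bound finishes the proof. □

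The theorem covers the unheated chain of HESS in equilibrium, when $u_k=1$ and both $g$ and the tuning parameters are fixed. It holds for any number of heated chains, because their exchange moves alter only indicators. If the posterior strongly supports a hot spot with $m\gg\sqrt{q\log q}$, a long run will favour the same marker throughout, although the posterior treats the two equally.

## 7. DISCUSSION

Borrowing strength across easy regressions can by itself make inference intractable, and the prior determines when. Raising the shape parameter $c$ raises the threshold, while variability in the $\omega_k$ lowers it by the factor $\sqrt v$. The calibration used by RBR has $c=1.2$ and $v=p/(p-1)$. For their $q=5000$ transcripts the threshold formula gives about 32 responses, so the scale is within the range of real studies.

Theorem 1 is asymptotic and concerns the worst case. Its hard instances have $p\ll n\ll q$, and it does not say that a typical data set with a large hot spot is hard. It also leaves aside $c\le1$ and random $g$. Our positive results reach responses with several markers only through condition (5), and Theorems 2 and 3 do not cover continuing adaptation.

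In practice, Theorem 3 argues for moves that transfer a marker's responses and its propensity together. Such a move removes the barrier between two identical markers. Theorem 1(b) shows that, unless NP = RP, no collection of efficiently computable moves can succeed on all data above the threshold.
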